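# The Worst-Case Convergence Exponent of Gradient Temporal Difference Learning with Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy evaluation from independent transitions when the value function lies in the unit ball of a Gaussian reproducing kernel Hilbert space (RKHS), the sampling distribution has full support, and the dynamics are arbitrary. We first show that the scalar auxiliary variable of parsimonious kernel gradient temporal difference learning does not give a consistent method. We then analyze the uncompressed method with a function-valued auxiliary variable. For a periodic Gaussian kernel on a torus with uniform sampling, and for the usual Gaussian kernel on a box with arcsine sampling, its worst-case error under the best deterministic bounded step-sizes is $n^{-\theta/2+o(1)}$. The exponent $\theta$ is determined, for every discount factor $\gamma$, by a Fourier extremal problem. It is also the exact Hölder exponent relating the kernel Bellman residual to the value error. As $\gamma\to1$, it is asymptotic to $\sqrt{2(1-\gamma)}/\pi$ on an interval and to $2(1-\gamma)/\pi^2$ on a circle. The lower bound holds with transition densities bounded above and below, although a different estimator attains $n^{-1/2+o(1)}$. For uniform sampling on a box, the exponent has order $\sqrt{1-\gamma}$.

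## I. Markov Decision Processes

Consider a Markov decision process (MDP) with compact state space $\mathcal X$ and discount factor $\gamma\in(0,1)$, run under a fixed policy $\pi$. From state $x$ the agent receives a reward $r$ and moves to $y\sim P(\cdot\mid x)$. Write $Pf(x)=\int f(y)P(dy\mid x)$. The value function is the bounded solution of

$$V^\pi(x)=\mathbb E[r\mid x]+\gamma PV^\pi(x).\tag{1}$$

We estimate it from independent triples $(x_t,r_t,y_t)$ with $x_t$ drawn from a prior $\mu$. Koppel, Warnell, Stump, Stone and Ribeiro [1] approach this problem with two structural hypotheses: $V^\pi$ belongs to an RKHS, and $\mu$ has full support. The prior need not be stationary for $P$. We ask how fast a kernelized gradient temporal difference (GTD) method can converge under these hypotheses.

**Challenges.** The gradient of the squared Bellman error is a product of two conditional expectations, so one transition does not give an unbiased estimate of it. GTD methods [2] track one factor with an auxiliary variable. In [1] this variable is a scalar, which turns out to be insufficient. If it is an RKHS function, the method descends on the kernel Bellman loss of Feng, Li and Liu [3], who prove that this loss vanishes only at $V^\pi$. A rate requires a quantitative form of their statement. The difficulty is that a Gaussian kernel barely registers a rapidly oscillating Bellman residual, and a smooth value error can have such a residual.

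**Contributions.** For the two Gaussian settings of Section II, we find the exact Hölder exponent $\theta$ with which the kernel residual controls the value error (Theorem 1). We then show that kernel GTD, optimized over deterministic bounded step-sizes, regularization and averaging, has worst-case error $n^{-\theta/2+o(1)}$ (Theorem 2). The discount factor therefore enters the *exponent* of the rate, which tends to zero as $\gamma\to1$ (Proposition 2). The estimation problem itself has no such obstruction (Proposition 3).

Rates for kernel temporal difference methods are known under stationary sampling [4], [5], with exponents that do not depend on $\gamma$. Saddle-point analyses of GTD and of methods with RKHS dual variables give rates for their training objectives [6], [7]. Off-policy, Chen and Qi [8] show that bounded densities make (1) well-posed in $L^2$. Under further conditions they obtain regression rates for sieve estimators. Our examples for Theorem 1(ii) satisfy their density conditions, so this well-posedness does not pass to the kernel loss.

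With finitely many features, the off-policy temporal difference equations can be singular [9], [10], and recent guarantees involve an instance-dependent coverage parameter [11]. From such counterexamples we borrow the idea of choosing $P$ so that $\gamma Pf$ imitates $f$. Here the equations are never singular, and we determine how close to singular they can be. To our knowledge, neither this exponent nor its decay with the horizon was known.

## II. Policy Evaluation

Let $\mathcal H$ be the RKHS of a kernel $\kappa$, and write $\kappa_x=\kappa(x,\cdot)$. We treat two settings. Each comes with a norm $|\cdot|$ on frequencies and a number $q$.

* **Torus.** $\mathcal X=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, the prior $\mu$ is uniform, and $\kappa(x,y)\propto\sum_{l\in\mathbb Z^d}e^{-|x-y+2\pi l|_2^2/2\sigma^2}$. Here $|\cdot|=|\cdot|_2$ and $q=2$.
* **Box.** $\mathcal X=[-1,1]^d$, the prior $\mu$ is the product arcsine law, and $\kappa(x,y)=e^{-\sum_i(x_i-y_i)^2/2\sigma_i^2}$. Here $|\cdot|=|\cdot|_1$ and $q=1$.

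Bandwidths are fixed. We normalize so that $\kappa(x,x)=1$, which gives $\|f\|_\infty\le\|f\|_{\mathcal H}$. The norm of $L^2(\mu)$ is $\|\cdot\|_2$. Corollary 2 treats the box with the uniform prior.

Let $\mathcal M$ be the class of problems with $|r|\le2$ and $\|V^\pi\|_{\mathcal H}\le1$. The Borel transition kernel $P$ is arbitrary. For any $P$ and any $f$ in the unit ball, the reward $r=f(x)-\gamma Pf(x)$ defines a member of $\mathcal M$ with $V^\pi=f$.

Define $T=T_P:\mathcal H\to\mathcal H$ by

$$Tf=\mathbb E[(f(x)-\gamma f(y))\kappa_x],\qquad\text{so that}\qquad\langle z,Tf\rangle_{\mathcal H}=\int z\,(f-\gamma Pf)\,d\mu.\tag{2}$$

The temporal difference of $V$ is $\delta=r+\gamma V(y)-V(x)$, and its *kernel Bellman residual* is

$$D(V)=\|\mathbb E[\delta\kappa_x]\|_{\mathcal H}=\|T(V^\pi-V)\|_{\mathcal H}.$$

The loss of [3] is $D(V)^2$.

## III. Functional Gradient Temporal Difference

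Put $h_t=\kappa_{x_t}-\gamma\kappa_{y_t}$ and $\delta_t=r_t-\langle h_t,V_t\rangle_{\mathcal H}$. The method of [1], called PKGTD, starts from zero and iterates

$$z_{t+1}=(1-\beta_t)z_t+\beta_t\delta_t,\qquad V_{t+1}=(1-\alpha_t\lambda)V_t+\alpha_tz_{t+1}h_t+E_t.\tag{3}$$

Here $z_t$ is a scalar, and $E_t$ is a compression error with $\|E_t\|_{\mathcal H}\le\alpha_t^2$.

**Proposition 1.** *Let $\lambda>0$, and let $\alpha_t,\beta_t\in(0,1)$ tend to zero with divergent sums. Suppose that, on a problem in $\mathcal M$, the iterates (3) are bounded by a constant and converge almost surely in $\mathcal H$ to $V_\infty$. Then*

$$\mathbb EV_\infty=\frac{\mathbb E[r]\;\mathbb E[h_0]}{\lambda+\|\mathbb E h_0\|_{\mathcal H}^2}.$$

The proof is in Appendix B. For an example, let $P(\cdot\mid x)=\mu$ and $r=f(x)$, where $f\ne0$ lies in the unit ball and has mean zero. Take $\lambda=9$ and $\alpha_t\le1/9$. Induction gives $|z_t|\le4$ and $\|V_t\|_{\mathcal H}\le1$, so the only possible deterministic limit is $0$. However, $0$ does not minimize the regularized Bellman error of [1], whose derivative there in direction $f$ is $-\|f\|_2^2$.

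Thus [1, Theorem 1] does not hold as stated. The proof of its Lemma 1(iii) applies Lipschitz continuity in $V$ to conditional means taken at two different states.

The natural repair is to let the auxiliary variable depend on the state. Starting from $V_0=z_0=0\in\mathcal H$, *kernel GTD* iterates

$$z_{t+1}=(1-\beta_t)z_t+\beta_t\delta_t\kappa_{x_t},\qquad V_{t+1}=(1-\alpha_t\lambda_t)V_t+\alpha_tz_t(x_t)h_t.\tag{4}$$

This is the algorithm of [2] with feature map $\kappa_x$ and a regularizer. It returns a convex combination $\bar V_n$ of $V_0,\dots,V_n$.

Fix any constant $\bar\alpha\ge1$. A schedule is *admissible* if its parameters and averaging weights are deterministic and

$$0\le\alpha_t\le\bar\alpha,\qquad0\le\beta_t\le1,\qquad0\le\alpha_t\lambda_t\le2.$$

It may depend on $n$, $\gamma$ and the kernel. The best worst-case error is

$$\mathcal R_n=\inf_{\text{admissible schedules}}\ \sup_{\mathcal M}\ \mathbb E\|\bar V_n-V^\pi\|_\infty.$$

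## IV. Convergence Analysis

### A. Technical Definitions

Write $\hat K(\omega)=\int K(x)e^{-i\omega\cdot x}dx$. For $c>1$, let $\mathcal K_c$ be the set of real $K\in L^1(\mathbb R^d)$ with $\hat K(\omega)=1$ for $|\omega|\le1$ and $\hat K(\omega)=0$ for $|\omega|\ge c$. Define

$$\Lambda(c)=\inf_{K\in\mathcal K_c}\|K\|_1,\qquad c(\gamma)=\inf\{c>1:\gamma\Lambda(c)<1\},\qquad\theta=\frac1{1+c(\gamma)^q}.\tag{5}$$

A filter in $\mathcal K_c$ reproduces one frequency band while using a band $c$ times wider. Thus $c(\gamma)$ is the widening needed for the filtered Bellman operator to be guaranteed a contraction. In one dimension, minimizing $\|K\|_1$ is a classical problem about de la Vallée Poussin kernels [12], [13], and the value $\Lambda(3)$ below is known.

**Proposition 2.** *The function $\Lambda$ is strictly decreasing, and $1<c(\gamma)<\infty$. For the Euclidean norm,*

$$\Lambda(c)=1+\frac{2b_d^2+o(1)}{c^2}\quad(c\to\infty),\qquad c(\gamma)\sim b_d\sqrt{\frac2{1-\gamma}}\quad(\gamma\to1),$$

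*where $b_d$ is the first positive zero of the Bessel function $J_{d/2-1}$. For the $\ell_1$ norm, $c(\gamma)$ is within a factor $\sqrt d$ of its Euclidean value. If $d=1$, then $b_1=\pi/2$ and $\Lambda(3)=4/\pi$.*

The proof is in Appendix B. Below, constants and $o(1)$ terms may depend on $\gamma$, the kernel, $\bar\alpha$ and the chosen exponents. They do not depend on the MDP.

### B. The Exact Exponent

**Theorem 1.** *In either setting, let $0\le\theta'<\theta<\theta''$.*

*(i) There is a constant $C$ such that, for every $P$ and every $f\in\mathcal H$,*

$$\|f\|_\infty\le C\|f\|_{\mathcal H}^{1-\theta'}\|T_Pf\|_{\mathcal H}^{\theta'}.\tag{6}$$

*(ii) There is a constant $C$ such that, for every sufficiently small $\tau>0$, some $P$ and $f$ satisfy*

$$C^{-1}\le\frac{dP(\cdot\mid x)}{d\mu}\le C,\qquad\|f\|_{\mathcal H}\le1,\qquad\|T_Pf\|_{\mathcal H}\le\tau,\qquad\|f\|_2\ge\tau^{\theta''}.$$

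*(iii) If the density bounds are dropped, then every sequence of values $\tau\to0$ has a subsequence along which one $P$ serves in (ii).*

The proof is in Appendix C. Part (ii) limits every procedure that sees the rewards only through $\mathbb E[r\kappa_x]$, given up to an arbitrary error of norm $\tau$. Even knowing $P$, such a procedure cannot distinguish $V^\pi=f$ from $V^\pi=0$.

**Theorem 2.** *In either setting, $\mathcal R_n=n^{-\theta/2+o(1)}$. More precisely:*

*(i) Take $\alpha_t=1$, $\beta_t=\lambda_t=1/n$ and $\bar V_n=n^{-1}\sum_{t<n}V_t$. For every $\rho<\theta/2$, we have $\mathbb E\|\bar V_n-V^\pi\|_\infty\le Cn^{-\rho}$ throughout $\mathcal M$.*

*(ii) Let $\rho>\theta/2$. For all large $n$ and every admissible schedule, some problem in $\mathcal M$ has $\mathbb E\|\bar V_n-V^\pi\|_2\ge n^{-\rho}$. Its transition density lies between positive constants independent of $n$.*

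*(iii) Let $\rho>\theta/2$, and choose an admissible schedule for each $n$. Some fixed problem in $\mathcal M$, possibly without a transition density, has $\limsup_n n^\rho\,\mathbb E\|\bar V_n-V^\pi\|_2=\infty$.*

The proof is in Appendix D. Proposition 2 now gives the following exponents.

| State space | Discount factor | Rate exponent $\theta/2$ |
|---|---|---|
| Interval | $\gamma=\pi/4$ | $1/8$ |
| Circle | $\gamma=\pi/4$ | $1/20$ |
| Interval | $\gamma\to1$ | $\sim\sqrt{1-\gamma}/(\sqrt2\,\pi)$ |
| Box, fixed $d$ | $\gamma\to1$ | $\Theta(\sqrt{1-\gamma})$ |
| Torus, fixed $d$ | $\gamma\to1$ | $\sim(1-\gamma)/(4b_d^2)$ |

Remark 2 of [1] leaves open how regularized solutions approach the Bellman fixed point. For the kernel loss, the same exponent governs this approach.

**Corollary 1.** *In either setting, let $V_\lambda$ minimize $D(V)^2+\lambda\|V\|_{\mathcal H}^2$. Then $\sup_{\mathcal M}\|V_\lambda-V^\pi\|_\infty=\lambda^{\theta/2+o(1)}$ as $\lambda\to0$.*

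The order of the exponent is the same under uniform sampling.

**Corollary 2.** *On the box with uniform $\mu$, there are positive constants $c_d,C_d$, depending only on $d$, such that for every $\gamma$ and all sufficiently large $n$,*

$$n^{-C_d\sqrt{1-\gamma}}\le\mathcal R_n\le n^{-c_d\sqrt{1-\gamma}}.$$

Finally, the data contain enough information for a much faster rate.

**Proposition 3.** *In either setting of Section II, some estimator $\hat V_n$ satisfies $\sup_{\mathcal M}\mathbb E\|\hat V_n-V^\pi\|_\infty=O((\log n)^d/\sqrt n)$.*

These three statements are proved in Appendix E.

**Remark 1 (Stationary Sampling).** If $\mu$ is stationary for $P$, then $\|Pf\|_2\le\|f\|_2$. Hence $(1-\gamma)\|f\|_2^2\le\langle f,Tf\rangle_{\mathcal H}\le\|f\|_{\mathcal H}\|Tf\|_{\mathcal H}$. By (14) below, the schedule of Theorem 2(i) then has $L^2$ error $O(n^{-1/4})$ for every $\gamma$. Since $\theta<1/2$, replacing stationarity by full support strictly worsens the exponent at every discount factor.

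## V. Conclusion

Realizability and full support make Gaussian-kernel GTD consistent once its auxiliary variable is a function. In the two settings studied, they guarantee exactly the exponent $\theta/2$, which vanishes as the horizon grows. No admissible schedule improves it. Theorem 2 does not cover compression, data-dependent step-sizes or preconditioning. Proposition 3 points to the last of these, since its estimator weights the frequencies of the residual equally rather than by the kernel's eigenvalues.

## Appendix

### A. Kernel Parameterization

On the box we write the state as $(\cos x_1,\dots,\cos x_d)$. Functions on the box become functions on $\mathbb T^d$ that are even in each coordinate, and $\mu$ becomes the uniform law. We use these coordinates from now on.

In both settings, $\hat f(j)$ denotes a Fourier coefficient, with $j\in\mathbb Z^d$. A *polynomial of degree at most $k$* is a real function on $\mathcal X$ with frequencies $|j|\le k$. On the box this means an algebraic polynomial of total degree at most $k$.

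On the torus, put $w=1$ and $\Phi(k)=\sigma^2k^2/4$. On the box, put $w=\exp(-\sum_i\cos^2x_i/2\sigma_i^2)$ and $\Phi(k)=\frac k2\log k$. In both cases,

$$\Phi(ak+O(1))/\Phi(k)\to a^q\qquad(a>0).\tag{7}$$

**Lemma 1.** *As $k\to\infty$, uniformly over polynomials $p$ of degree at most $k$,*

$$t_k:=\sup_{\|f\|_{\mathcal H}\le1}\sum_{|j|\ge k}|\hat f(j)|\le e^{-(1+o(1))\Phi(k)},\qquad\|wp\|_{\mathcal H}\le e^{(1+o(1))\Phi(k)}\|p\|_\infty.$$

*Proof.* On the torus, $\|f\|_{\mathcal H}^2$ is a constant multiple of $\sum_j e^{2\Phi(|j|)}|\hat f(j)|^2$, and both bounds follow.

On the box, in the original coordinates $\xi$, the functions $w\,\xi^a/(\sigma^a\sqrt{a!})$ with $a\in\mathbb N^d$ form an orthonormal basis of $\mathcal H$ [14]. By Cauchy–Schwarz, each $f$ in the unit ball extends to an entire function bounded by $e^{C|\xi|_2^2}$. In the integral defining $\hat f(j)$, shift each angle by $\pm i\log R$. This gives $|\hat f(j)|\le R^{-|j|}e^{CR^2}$ for $R\ge1$. Taking $R=|j|^{1/2}$ and summing proves the first bound.

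For the second, expand $p$ in products of Chebyshev polynomials. Each coefficient is at most $2^d\|p\|_\infty$. The monomial coefficients of the Chebyshev polynomial of degree $l$ have absolute sum at most $3^l$. Those of $p$ therefore have absolute sum at most $C^k\|p\|_\infty$. Since $a!\le\lfloor k\rfloor!$, we get $\|wp\|_{\mathcal H}\le C^k\sqrt{\lfloor k\rfloor!}\,\|p\|_\infty$. ∎

### B. Auxiliary Results and Technical Lemmas

**Proof of Proposition 1.** Write $\bar h=\mathbb Eh_0$ and $m=\mathbb EV_\infty$. Bounded convergence gives $\mathbb EV_t\to m$. By independence,

$$\mathbb Ez_{t+1}=(1-\beta_t)\mathbb Ez_t+\beta_t(\mathbb Er-\langle\bar h,\mathbb EV_t\rangle).$$

Hence $\mathbb Ez_t\to\zeta:=\mathbb Er-\langle\bar h,m\rangle$. The $z_t$ are bounded, so $z_{t+1}=z_t+O(\beta_t)$. Also $z_t$ is independent of $h_t$. It follows that

$$\mathbb EV_{t+1}-\mathbb EV_t=\alpha_t(\zeta\bar h-\lambda m+o(1)).$$

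Since $\mathbb EV_t$ converges and $\sum\alpha_t=\infty$, we must have $\lambda m=\zeta\bar h$. Solving for $m$ gives the claim. ∎

**Proof of Proposition 2.** Let $B$ be the closed unit ball of $|\cdot|$.

*Existence.* A minimizing sequence in $\mathcal K_c$ has a weak-* limit point among finite measures, and the limit satisfies the same Fourier constraints. A measure with compact spectrum equals its convolution with a suitable Schwartz function, so it has an integrable real-analytic density. Thus the infimum is attained.

If $\Lambda(c)$ stayed bounded as $c\downarrow1$, the same argument would give a finite measure whose Fourier transform is $1$ inside $B$ and $0$ outside. This contradicts continuity, so $c(\gamma)>1$.

*Strict monotonicity.* Suppose that $\Lambda(c)=\Lambda(c')$ with $c<c'$, and let $K$ be a minimizer for $c$. For $1\le s\le c'/c$, the function $K_s(x)=s^dK(sx)$ is a minimizer for $c'$. Since $(K+K_s)/2\in\mathcal K_{c'}$, there can be no cancellation in this average. Hence $K(x)K(sx)\ge0$ for all $x$.

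On each ray from the origin, $K$ either vanishes identically or has isolated zeros. It therefore cannot change sign along a ray, and $\operatorname{sgn}K$ is invariant under dilations almost everywhere.

Let $\psi$ be a real Schwartz function with spectrum in $1<|\omega|<c$. Since $K\ne0$ almost everywhere, differentiating $\|K+t\psi\|_1$ at $t=0$ gives $\int\psi\operatorname{sgn}K=0$. So the Fourier transform of $\operatorname{sgn}K$ vanishes on this shell. By dilation it vanishes everywhere off the origin. Thus $\operatorname{sgn}K$ is a bounded polynomial, hence constant, and $K$ is a probability density. Then $|\hat K(\omega)|<1$ for $\omega\ne0$, a contradiction.

*Euclidean upper bound.* Put $\eta=1/c$, and rescale so that the constraints read $\hat K=1$ on $\eta B$ and $\hat K=0$ off $B$. Take a real radial $\psi\in C_c^\infty(B/2)$, and let $K_0$ be the probability density proportional to $|\hat\psi|^2$. Its second moment is $s=\int|\nabla\psi|^2/\int\psi^2$. This can be made arbitrarily close to $4b_d^2$, the first Dirichlet eigenvalue of $B/2$. Near zero,

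$$1/\hat K_0(\omega)=1+s|\omega|^2/(2d)+R(\omega),$$

with $R$ smooth and $O(|\omega|^4)$.

Let $\ell$ be the $2$-periodic function equal to $t^2$ on $[-1,1]$. Its Fourier coefficients are $1/3$ and $2(-1)^l/(\pi l)^2$ for $l\ne0$, with absolute sum $1$. Let $\chi_0$ be an even smooth cutoff equal to $1$ on $B$. For small $\eta$,

$$1+\frac{s\eta^2}{2d}\sum_{i=1}^d\ell(\omega_i/\eta)+R(\omega)\chi_0(\omega/\eta)$$

is the Fourier transform of a real measure of total variation at most $1+s\eta^2/2+O(\eta^4)$. For the last term we used that $\eta^{-4}R(\eta\omega)\chi_0(\omega)$ has fixed compact support and derivatives bounded uniformly in $\eta$. This transform equals $1/\hat K_0$ on $\eta B$. Convolving the measure with $K_0$ gives a feasible kernel, so $\Lambda(c)\le1+(2b_d^2+o(1))\eta^2$.

*Euclidean lower bound.* We use the following theorem [15]: a probability density on $\mathbb R^d$ whose characteristic function vanishes outside the Euclidean unit ball has second moment at least $4b_d^2$.

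Let $K$ be a rescaled minimizer, and write $\|K\|_1=1+a_\eta\eta^2$. We have just shown that $a_\eta$ is bounded. By the Paley–Wiener–Schwartz theorem, $\cos(t|x|)$ has spectrum in $tB$. Hence $\int K\cos(t|x|)\,dx=1$ for $0\le t<\eta$, and by continuity for $t=\eta$. Consequently,

$$\int K_+(x)\,(1-\cos(t|x|))\,dx\le a_\eta\eta^2,\qquad\int K_-=a_\eta\eta^2/2.\tag{8}$$

Averaging over $t\in[0,\eta]$ gives $\int K_+\min(|x|^2,\eta^{-2})\le C$. So the measures $K_+\,dx$ are tight along any sequence $\eta\to0$. Along a subsequence realizing $\liminf a_\eta$, they converge to a probability measure with spectrum in $B$, which therefore has a density. By (8) with $t=\eta$, its second moment is at most $2\liminf a_\eta$. Thus $\liminf a_\eta\ge2b_d^2$.

*Remaining claims.* The expansion of $\Lambda$ gives finiteness and the asymptotics of $c(\gamma)$. The comparison of norms follows by rescaling from $|\omega|_2\le|\omega|_1\le\sqrt d\,|\omega|_2$.

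For $d=1$, the function $\operatorname{sgn}\cos x-(4/\pi)\cos x$ has only frequencies of modulus at least $3$. Passing to the limit in its Fejér means gives $\int K\operatorname{sgn}\cos x\,dx=4/\pi$ for all $K\in\mathcal K_3$. The kernel $2\sin^2x\cos x/(\pi x^2)$, whose transform is a trapezoid, lies in $\mathcal K_3$ and has the sign of $\cos x$. Hence $\Lambda(3)=4/\pi$. ∎

The next lemma turns the dual of the extremal problem into a function whose low frequencies can be imitated with a smaller amplitude.

**Lemma 2.** *Let $1<c<c(\gamma)$. There are $a>0$, a polynomial $p$ of degree at most $a$, and a Borel function $g$ on $\mathcal X$ such that*

$$|g|\le1,\qquad\max p>1/\gamma,\qquad\min p<-1/\gamma,\qquad\hat p(j)=\hat g(j)\ \text{ for }|j|<ca.$$

*Proof.* Fix $c_1\in(c,c(\gamma))$. Strict monotonicity gives $\Lambda(c_1)>1/\gamma$. Choose a real even Schwartz function $\chi$ whose transform is $1$ near $B$ and is supported in $|\omega|<c_1$. Then $\mathcal K_{c_1}=\chi+N$, where $N$ is a closed subspace of $L^1$.

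By Hahn–Banach, there is a Borel $G$ with $|G|\le1$ that annihilates $N$ and satisfies $\int\chi G=\Lambda(c_1)$. Its Fourier transform vanishes on $1<|\omega|<c_1$. Put $F=\chi*G$. Then $F$ is bounded, $F(0)=\Lambda(c_1)$, and $F$ has spectrum in $B$. Moreover, $F-G$ has spectrum in $|\omega|\ge c_1$.

Choose $\eta>0$ with $c_1-\eta\ge c(1+\eta)$. Choose a Schwartz function $\varphi$ with spectrum in $\eta B$ and $0\le\varphi\le\varphi(0)=1$. Put $x_+=(1,\dots,1)$ and $x_-=(2,\dots,2)$. For $H\in\{F,G\}$, define

$$H_k(x)=\sum_{s\in\{\pm1\}^d}\sum_{l\in\mathbb Z^d}\Big[(\varphi H)\big(k(sx-x_++2\pi l)\big)-(\varphi H)\big(k(sx-x_-+2\pi l)\big)\Big],$$

where $sx$ is the coordinatewise product.

These functions are periodic and even in each coordinate. The Fourier coefficients of a periodization are samples of the Fourier transform. So $F_k$ has degree at most $a=(1+\eta)k$, and $F_k-G_k$ has no frequencies with $|j|<(c_1-\eta)k$.

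The centers $sx_\pm$ are distinct on the torus, and $\varphi$ decays rapidly. Hence, as $k\to\infty$,

$$\|G_k\|_\infty\le1+o(1),\qquad F_k(x_\pm)\to\pm\Lambda(c_1).$$

Fix a large $k$, and divide $F_k$ and $G_k$ by $\max(1,\|G_k\|_\infty)$ to obtain $p$ and $g$. ∎

### C. Proof of Theorem 1

*Part (i).* The argument uses a sup-norm contraction, as in [16]. De la Vallée Poussin filters were used for MDPs with smooth dynamics in [17].

Choose $c>c(\gamma)$ with $1/(1+c^q)>\theta'$, and choose $K\in\mathcal K_c$ with $\gamma\|K\|_1<1$. For a state $x_0$, put

$$\Psi(x)=\sum_j\hat K(j/k)e^{ij\cdot(x_0-x)}.$$

On the box, average $\Psi$ over sign changes of $x$, which leaves its integrals against even functions unchanged. Then $\Psi$ has degree at most $ck$, and $\|\Psi\|_\infty\le Ck^d$. Periodization gives $\int|\Psi|\,d\mu\le\|K\|_1$.

Let $u=f-\gamma Pf$. Since $\hat K=1$ on $B$, we have $|f(x_0)-\int\Psi f\,d\mu|\le Ct_k\|f\|_{\mathcal H}$. Therefore

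$$|f(x_0)|\le Ct_k\|f\|_{\mathcal H}+\Big|\int\Psi u\,d\mu\Big|+\gamma\|K\|_1\|f\|_\infty.\tag{9}$$

Fix $\varepsilon>0$ with $(\gamma+2\varepsilon)\|K\|_1<1$. By the Weierstrass theorem, there is a fixed polynomial $p_0$ with $|wp_0-1|\le\varepsilon$. Apply (2) with $z=wp_0\Psi$, and use $\|u\|_\infty\le2\|f\|_\infty$:

$$\Big|\int\Psi u\,d\mu\Big|\le\|wp_0\Psi\|_{\mathcal H}\|Tf\|_{\mathcal H}+2\varepsilon\|K\|_1\|f\|_\infty.\tag{10}$$

Maximize (9) over $x_0$ and move the multiples of $\|f\|_\infty$ to the left. Lemma 1 and (7) give

$$\|f\|_\infty\le e^{-(1+o(1))\Phi(k)}\|f\|_{\mathcal H}+e^{(c^q+o(1))\Phi(k)}\|Tf\|_{\mathcal H}.\tag{11}$$

By homogeneity assume $\|f\|_{\mathcal H}=1$, and put $\tau=\|Tf\|_{\mathcal H}$. Letting $k\to\infty$ shows that $\tau>0$. For small $\tau$, choose $k$ with $(1+c^q)\Phi(k)=\log(1/\tau)$. Then $\|f\|_\infty\le\tau^{1/(1+c^q)+o(1)}\le\tau^{\theta'}$. For the remaining $\tau$, use $\|f\|_\infty\le1$.

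*Part (ii).* Choose $c\in(1,c(\gamma))$ with $1/(1+c^q)<\theta''$, and take $a,p,g$ from Lemma 2. For a small fixed $\varepsilon>0$, put $M=(1+\varepsilon)/\gamma$. The open sets $U_\pm=\{\pm p>M+2\varepsilon\}$ are then nonempty. Fix a polynomial $p_0$ with $|wp_0-1|\le\varepsilon/\|p\|_\infty$. For integers $m\ge1$, define

$$F_m(x)=w(x)p_0(x)p(mx),\qquad u_m(x)=p(mx)-g(mx),\qquad U_\pm^m=\{x:mx\in U_\pm\}.$$

Then

$$|F_m-u_m|\le\gamma M,\qquad\pm F_m>M+\varepsilon\ \text{ on }U_\pm^m,\qquad\mu(U_\pm^m)=\mu(U_\pm).\tag{12}$$

Let $\nu_\pm=(1-\eta)\mu(\cdot\mid U_\pm^m)+\eta\mu$. The $F_m$ are uniformly bounded, so some $\eta>0$ independent of $m$ ensures $\pm\int F_m\,d\nu_\pm\ge M$.

Define $P(\cdot\mid x)$ to be the mixture of $\nu_+$ and $\nu_-$ under which $F_m$ has mean $(F_m(x)-u_m(x))/\gamma$. This number lies in $[-M,M]$, so the mixture exists, is unique, and is Borel in $x$. Its density lies between $\eta$ and $1/\min_\pm\mu(U_\pm)$. By construction,

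$$F_m-\gamma PF_m=u_m.\tag{13}$$

Lemma 1 gives $\|F_m\|_{\mathcal H}\le N_m$ for some $N_m=e^{(1+o(1))\Phi(am)}$. Put $f=F_m/N_m$. The function $u_m$ has no frequencies with $|j|<cam$. Hence (2), (7) and (12) give

$$\|Tf\|_{\mathcal H}\le\frac{Ct_{cam}}{N_m}\le e^{-(1+c^q+o(1))\Phi(am)},\qquad\|f\|_2\ge e^{-(1+o(1))\Phi(am)}.$$

Fix $s$ strictly between $1/(1+c^q)$ and $\theta''$. By (7), we can choose $m=m(\tau)$ with $\Phi(am)=(s+o(1))\log(1/\tau)$. This proves (ii).

*Part (iii).* Every fixed nonempty open set meets both $U_+^m$ and $U_-^m$ when $m$ is large. From the integers $m(\tau)$ we can therefore select $m_1<m_2<\cdots$ so that $\bigcap_{l\le L}U_{s_l}^{m_l}\ne\emptyset$ for every $L$ and all signs $s_l$.

By (12), $\max_y\sum_{l\le L}a_lF_{m_l}(y)\ge M\sum_{l\le L}|a_l|$ for all real $a_l$. By separation, the convex hull of the vectors $(F_{m_l}(y))_{l\le L}$ contains $[-M,M]^L$. The probability measures on $\mathcal X$ form a compact metric space, so the image of the continuous map

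$$\nu\mapsto\Big(\int F_{m_l}\,d\nu\Big)_{l\ge1}$$

contains $[-M,M]^{\mathbb N}$.

A continuous surjection between compact metric spaces has a Borel right inverse [18]. Compose such an inverse with $x\mapsto((F_{m_l}(x)-u_{m_l}(x))/\gamma)_l$. This gives one Markov kernel satisfying (13) for every $m_l$. ∎

### D. Proof of Theorem 2

*Part (i).* We use the standard energy and averaging argument for bilinear saddle-point iterations; compare [6]. Put $\eta=n^{-1/2}$, $e_t=V_t-V^\pi$ and $Z_t=z_t/\eta$. Define

$$T_tf=\langle h_t,f\rangle\kappa_{x_t},\qquad\xi_t=r_t\kappa_{x_t}-T_tV^\pi.$$

Then $\mathbb ET_t=T$, $\|T_t\|\le2$, $\mathbb E\xi_t=0$ and $\|\xi_t\|_{\mathcal H}\le4$. The iteration becomes

$$e_{t+1}=(1-\eta^2)e_t-\eta^2V^\pi+\eta T_t^*Z_t,\qquad Z_{t+1}=(1-\eta^2)Z_t-\eta T_te_t+\eta\xi_t.$$

Let $Y_t=(e_t,Z_t)$ and $W_t=(1-\eta^2)Y_t-\eta^2(V^\pi,0)$. The map $S_t(e,Z)=(T_t^*Z,-T_te)$ is skew-adjoint with norm at most $2$, and

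$$Y_{t+1}=W_t+\eta\big(S_tY_t+(0,\xi_t)\big).$$

Convexity gives $\|W_t\|^2\le\|Y_t\|^2+\eta^2$. Skew-adjointness gives $|\langle W_t,S_tY_t\rangle|\le2\eta^2\|Y_t\|$. Conditionally on the past, therefore,

$$\mathbb E\|Y_{t+1}\|^2\le\|Y_t\|^2+\eta^2+4\eta^3\|Y_t\|+\eta^2(8\|Y_t\|^2+32)\le\Big(1+\frac{10}n\Big)\|Y_t\|^2+\frac{35}n.$$

Thus $\mathbb E\|Y_t\|^2\le C$ for $t\le n$. Put $\bar e=\bar V_n-V^\pi$. Summing the recursion for $Z_t$ yields

$$nT\bar e=\sum_{t<n}\big[(T-T_t)e_t+\xi_t\big]-\eta^{-1}Z_n-\eta\sum_{t<n}Z_t.$$

The first sum is a martingale, and all three terms have root mean square $O(\sqrt n)$. Hence

$$\mathbb E\|\bar e\|_{\mathcal H}^2\le C,\qquad\mathbb E\|T\bar e\|_{\mathcal H}^2\le C/n.\tag{14}$$

This holds for any prior $\mu$. Now (6) and Hölder's inequality give $\mathbb E\|\bar e\|_\infty\le Cn^{-\theta'/2}$ for every $0\le\theta'<\theta$.

For the lower bounds we view the mean iteration as a spectral filter, as in regularization theory [19].

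**Lemma 3.** *Let $\rho>\theta/2$. For every large $A$ there is a $P$, with density between positive constants independent of $A$, that has the following property. If $Q$ is continuous on $[0,\infty)$ and $|Q(s)|\le2As$ on $[0,1/(4A)]$, then some $V$ in the unit ball satisfies*

$$\|V-Q(T^*T)V\|_2\ge A^{-\rho}.$$

*Without the density bounds, one $P$ serves along a subsequence of any given sequence $A\to\infty$.*

*Proof.* Choose $a\in(0,1)$ with $\theta<2\rho(1-a)$. Then choose $\theta'<\theta<\theta''$ close enough to $\theta$ that

$$\theta''<2\rho(1-a),\qquad\theta''<\theta'+a(1-\theta').\tag{15}$$

Put $\tau=A^{-1/(2(1-a))}$, so that $\sqrt A\,\tau=\tau^a$. Take $P$ and $f$ from Theorem 1(ii), or from Theorem 1(iii) for the last assertion.

Let $V=\mathbf 1_{[0,1/(4A)]}(T^*T)f$. Then $V-Q(T^*T)V=f-g$ with $g=\psi(T^*T)f$, where $\psi=Q$ on $[0,1/(4A)]$ and $\psi=1$ elsewhere. Since $|\psi(s)|\le\min(1,2\sqrt{As})$, the spectral theorem gives

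$$\|g\|_{\mathcal H}\le2\tau^a,\qquad\|Tg\|_{\mathcal H}\le\tau.$$

Apply the upper bound (6) to $g$. By (15),

$$\|g\|_\infty\le C\tau^{\theta'+a(1-\theta')}=o(\tau^{\theta''}).$$

Thus $\|f-g\|_2\ge\tau^{\theta''}/2\ge A^{-\rho}$ for large $A$. ∎

*Parts (ii) and (iii).* Sample $t$ is independent of $(V_t,z_t)$. Taking expectations in (4) gives

$$\mathbb Ez_{t+1}=(1-\beta_t)\mathbb Ez_t+\beta_tT(V^\pi-\mathbb EV_t),\qquad\mathbb EV_{t+1}=(1-\alpha_t\lambda_t)\mathbb EV_t+\alpha_tT^*\mathbb Ez_t.$$

So $\mathbb EV_t=Q_t(T^*T)V^\pi$ and $T^*\mathbb Ez_t=R_t(T^*T)V^\pi$, where $Q_0=R_0=0$ and

$$R_{t+1}(s)=(1-\beta_t)R_t(s)+\beta_ts(1-Q_t(s)),\qquad Q_{t+1}(s)=(1-\alpha_t\lambda_t)Q_t(s)+\alpha_tR_t(s).$$

Let $A=\bar\alpha n$ and $0\le s\le1/(4A)$. Induction on $t\le n$ gives $|R_t(s)|\le2s$ and $|Q_t(s)|\le2\bar\alpha ts\le1/2$. Therefore $\mathbb E\bar V_n=Q^{(n)}(T^*T)V^\pi$, where the polynomial $Q^{(n)}$ depends only on the schedule and satisfies the hypothesis of Lemma 3.

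Apply that lemma with an exponent $\rho'\in(\theta/2,\rho)$, and choose the reward that makes $V^\pi=V$. Jensen's inequality gives $\mathbb E\|\bar V_n-V^\pi\|_2\ge(\bar\alpha n)^{-\rho'}$, which proves (ii).

For (iii), use the single $P$ of Lemma 3. The bounded operators $n^\rho(I-Q^{(n)}(T^*T)):\mathcal H\to L^2(\mu)$ have unbounded norms. By the uniform boundedness principle, they are unbounded on some $V$ in the unit ball. Take $V^\pi=V$ and apply Jensen's inequality again. ∎

### E. Proofs of the Corollaries and Proposition 3

**Proof of Corollary 1.** We have $V_\lambda=Q(T^*T)V^\pi$ with $Q(s)=s/(s+\lambda)$. The error $f=V^\pi-V_\lambda$ satisfies $\|f\|_{\mathcal H}\le1$ and $\|Tf\|_{\mathcal H}\le\sqrt\lambda/2$, so (6) gives the upper bound. Lemma 3 with $A=1/\lambda$ gives the lower bound. ∎

**Proof of Corollary 2.** In angular coordinates, $\mu$ now has density proportional to $v(x)=\prod_i|\sin x_i|$. Fourier coefficients still refer to the uniform law on $\mathbb T^d$, so Lemma 1 is unchanged.

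*Lower bound.* Repeat the construction for Theorem 1(ii), with

$$|wp_0-v|\le\varepsilon/\|p\|_\infty,\qquad u_m(x)=v(x)(p(mx)-g(mx)).$$

We still have $|F_m-u_m|\le\gamma M$. For large $m$, the function $F_m$ takes values above $M$ and below $-M$ near a point where $v=1$. Let $\nu_\pm$ be point masses at two such states. This gives (13).

Since $v^2$ has degree $2d$, the function $vu_m$ has no frequencies with $|j|<cam-2d$. Thus Theorem 1(ii) holds with $\|f\|_\infty$ in place of $\|f\|_2$ and without the density bounds.

Now repeat Lemma 3 in the sup norm with $\theta'=0$, for which (6) is trivial. The conditions (15) can be met whenever

$$\rho>\frac{\theta}{2(1-\theta)}=\frac1{2c(\gamma)}.$$

By Proposition 2, the right side is at most a constant depending on $d$ times $\sqrt{1-\gamma}$. The proof of Theorem 2(ii) then gives the lower bound.

*Upper bound.* Let $\|f\|_{\mathcal H}=1$, and let $p$ be its Fourier truncation to $|j|<k$. After a change of sign, choose $x_0$ with $p(x_0)=\|p\|_\infty$. Bernstein's inequality along a line gives

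$$p(x_0+h)\ge\|p\|_\infty(1-k^2|h|_2^2/2).$$

For an integer $L\ge1$ and $h\in[-\pi,\pi]^d$, define

$$\Psi(x_0+h)\propto\prod_i\left(\frac{\sin(Lh_i/2)}{L\sin(h_i/2)}\right)^6,\qquad\int\Psi\,d\mu=1.$$

Its degree is at most $3dL$. Each factor is at most $C\min(1,|Lh_i|^{-6})$, and is bounded below by a positive constant for $|h_i|\le1/L$.

Put $s_i=|\sin x_{0,i}|+1/L$. Then $|\sin(x_{0,i}+h_i)|\le s_i(1+L|h_i|)$, and its integral over $|h_i|\le1/L$ is at least a constant times $s_i/L$. It follows that

$$\|\Psi\|_\infty\le CL^{2d},\qquad\int|h|_2^2\,\Psi\,d\mu\le C/L^2,$$

with $C$ depending only on $d$. Take $L=\lceil C'k/\sqrt{1-\gamma}\rceil$ with $C'=C'(d)$ large. Then

$$\int\Psi(f-\gamma Pf)\,d\mu\ge\tfrac12(1-\gamma)\|f\|_\infty-2t_k.$$

Symmetrize $\Psi$ and argue as in (10), with $\varepsilon=(1-\gamma)/8$. This yields (11) with $q=1$ and $c=3dC'/\sqrt{1-\gamma}$. So (6) holds with an exponent equal to $\sqrt{1-\gamma}$ times a positive constant depending on $d$. Combining this with (14) finishes the proof. ∎

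**Proof of Proposition 3.** We use a test-function estimator in the manner of [20]. Fix $c>c(\gamma)$. For $V$ in the unit ball, apply (9) to $f=V^\pi-V$:

$$\|V-V^\pi\|_\infty\le Ct_k+C\sum_{|j|\le ck}\big|\mathbb E[\delta\,\phi_j(x)]\big|.\tag{16}$$

Here $\phi_j(x)=e^{-ij\cdot x}$, averaged over sign changes on the box. Let $\hat V_n$ minimize the empirical version of this sum over the unit ball, to within $1/n$.

Each empirical mean is affine in $V$, and its coefficients are averages of bounded independent Hilbert-space vectors. Its largest deviation over the ball therefore has expectation $O(n^{-1/2})$. The population sum vanishes at $V^\pi$, so its expected value at $\hat V_n$ is $O(k^d/\sqrt n)$.

Choose $k$ with $\Phi(k)=\log n$. Then $k=O(\log n)$ and $t_k\le n^{-1+o(1)}$, and (16) gives the claim. ∎
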